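# The Moulton Factor of the Ridgeless Least Squares Estimator in Two Models of Grouped Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Lee showed that, under a left-spherical design, the expected variance of the ridgeless estimator depends on the error covariance only through its trace. We bound the failure of this formula when the regressors are also clustered. The bounds hold in finite samples, for errors independent of a full-row-rank design with finite expected variance. They depend on the condition number $\kappa$ of the test covariance, with $\kappa=1$ for estimation risk.

In our first model, arbitrary cluster-level regressors are appended to a left-spherical design. For equal cluster sizes and nonnegatively equicorrelated errors, we find the optimal upper and lower bounds. Positive error correlation never raises the expected variance if $\kappa\le2$, and it can do so for every $\kappa>2$. In our second model, the regressors are Gaussian around arbitrary cluster means and cluster sizes are unrestricted. The threshold is again exactly two, and the constant in our upper bound is within $1/4$ of optimal. In both models the inflation is bounded independently of cluster size. Finally, we show that adding cluster means to a general left-spherical design can produce nearly the full classical Moulton factor, even with isotropic features.

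## 1. Introduction

The minimum $\ell_2$ norm (ridgeless) interpolator is well understood for independent observations (Bartlett et al., 2020; Hastie et al., 2022). Economic data, however, often come in groups. Consider
$$y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
where $x_i\in\mathbb R^p$, $p>n$, and the error vector has covariance $\Omega$. Let $V(\Omega)$ be the expected variance component of the prediction or estimation risk. Lee and Lee (2023) proved the *trace formula*
$$V(\Omega)=\frac{\operatorname{Tr}(\Omega)}{n}\,V(I)\tag{1}$$
for designs that are *left-spherical*, meaning that $OX$ has the law of $X$ for every orthogonal $O$. They suggested that the benefits of overparameterization therefore carry over to grouped data. They also conjectured that (1) remains approximately true without left-sphericity.

Left-sphericity makes distinct rows of $X$ uncorrelated. It excludes an intercept, group dummies, and state-level variables in an individual-level regression. These are exactly the regressors that make clustered errors matter when $p<n$. If clusters have size $m$, the within-cluster error correlation is $\rho$, and all regressors are constant within clusters, then the variance of ordinary least squares is multiplied by
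$$1+(m-1)\rho\tag{2}$$
(Kloek, 1981; Moulton, 1986). For $m=100$ and $\rho=0.1$, this *Moulton factor* is $10.9$, whereas (1) predicts a factor of one. This leads to two questions:

- How large can the error in (1) be when the regressors are clustered too?
- When does positive error correlation hurt the ridgeless estimator at all?

Several papers allow dependent regressors. Atanasov et al. (2024), Moniri and Hassani (2024) and Stojnic (2024) derive asymptotic risks for designs with separable covariance. In such designs all features share one dependence pattern, and positive clustering can only help, as follows directly from (1); see Example 2.2. Closest to our setting, Huang et al. (2026) obtain deterministic equivalents for Gaussian designs that are sums of separable terms, with commuting covariances and i.i.d. errors. Lahiry and Tieplova (2026) study ridge asymptotics for time series designs. Chinot and Lerasle (2020) allow arbitrary errors but keep the rows independent. We know of no earlier sharp finite-sample bound on the Moulton factor of the ridgeless estimator for nonseparable designs.

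Our main contribution is to answer both questions in terms of the condition number $\kappa$ of the test covariance. Define
$$L(\kappa):=\max_{t\ge0}\frac{1+\kappa t}{(1+t)^2}=\begin{cases}1,&\kappa\le2,\\[2pt] \dfrac{\kappa^2}{4(\kappa-1)},&\kappa>2.\end{cases}$$
Suppose that arbitrary cluster-level regressors are appended to a left-spherical design, that clusters have equal size, and that the errors are equicorrelated with $\rho\ge0$. Theorem 3.1 shows that the Moulton factor lies between
$$1-\rho\qquad\text{and}\qquad 1+(m-1)\rho\,\frac{L(\kappa)-1}{L(\kappa)+m-1}.$$
Neither bound can be improved (Proposition 4.1).

Theorem 3.3 treats regressors that are Gaussian around arbitrary cluster means, with no commutativity or balance assumption. The threshold is again $\kappa=2$, and the upper bound holds with $L(\kappa)$ replaced by
$$\bar L(\kappa):=\max\{1,(\kappa+2)/4\}<L(\kappa)+\tfrac14 .$$
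In both models, positive clustering never raises the estimation risk, whatever the feature covariance. For prediction with $m=100$, $\rho=0.1$ and $\kappa=4$, the factor is below $1.05$. The two models cannot simply be merged: Proposition 4.2 adds cluster means to a left-spherical design and approaches (2) with $\kappa=1$.

Our analysis has three limitations. Like (1), it concerns the variance averaged over the design. Theorem 3.1 requires equal cluster sizes. In the Gaussian model with $\kappa>2$, we locate the optimal constant in $[L(\kappa),\bar L(\kappa)]$ but do not determine it.

## 2. The Framework with Grouped Regressors and Clustered Errors

Let $X$ be the $n\times p$ matrix with rows $x_i^\top$, and put $K:=XX^\top$. The ridgeless estimator is $\hat\beta=X^\dagger y$.

**Assumption 2.1.** (i) $y=X\beta+\varepsilon$, where $\varepsilon$ is independent of $X$, has mean zero, and has positive definite covariance $\Omega$. (ii) $\operatorname{rank}(X)=n$ almost surely, and $\mathbb E\operatorname{Tr}(K^{-1})<\infty$.

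Fix a positive definite matrix $\Sigma$ with condition number $\kappa$, and write $\|b\|_\Sigma^2=b^\top\Sigma b$. The risk $\mathbb E\|\hat\beta-\beta\|_\Sigma^2$ is the prediction risk if $\Sigma=\mathbb E[x_0x_0^\top]$ for an independent test point $x_0$. It is the estimation risk if $\Sigma=I$. Its bias component does not involve $\Omega$. Its variance component is
$$V(\Omega)=\mathbb E\operatorname{Tr}(\Omega W),\qquad W:=X^{\dagger\top}\Sigma X^\dagger=K^{-1}X\Sigma X^\top K^{-1}.$$
We define the Moulton factor as
$$\mathcal M:=\frac{V(\Omega)}{V(\operatorname{diag}\Omega)}.$$
If the errors have a common variance, $\mathcal M$ is the ratio of the two sides of (1).

**Example 2.1 (Equicorrelated Errors).** There are $G$ clusters of size $m\ge2$. Let $P$ be the orthogonal projection onto the vectors that are constant within clusters, and let
$$\Omega=\sigma^2\big[(1-\rho)I+\rho mP\big],\qquad 0\le\rho<1 .$$
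Define
$$\lambda:=\frac{\mathbb E\operatorname{Tr}(PW)/G}{\mathbb E\operatorname{Tr}((I-P)W)/(n-G)},\qquad \pi_m(\lambda):=\frac{\lambda-1}{\lambda+m-1}.$$
Thus $\lambda$ compares the cost of a unit of noise between clusters with its cost within clusters. Substitution gives
$$\mathcal M=1-\rho+\rho m\,\frac{\mathbb E\operatorname{Tr}(PW)}{\mathbb E\operatorname{Tr}(W)}=1+(m-1)\rho\,\pi_m(\lambda).\tag{3}$$
As $\lambda$ runs from $0$ to $\infty$, this expression increases from $1-\rho$ to (2). The trace formula corresponds to $\lambda=1$.

**Example 2.2 (Separable Designs).** Let $X=C^{1/2}Z$, where $Z$ is left-spherical and $C=(1-r)I+rmP$ with $0\le r<1$. Then $X^\dagger=Z^\dagger C^{-1/2}$, so (1) shows that $\mathbb EW$ is proportional to $C^{-1}$. Hence $\lambda=(1-r)/(1+(m-1)r)\le1$ for every $\kappa$. Inflation therefore cannot be seen in such a design.

## 3. Upper Bounds on the Variance Components

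### 3.1. Aggregate regressors

We begin with individual-level regressors merged with cluster-level ones.

**Assumption 3.1.** $X=[Z,F]$, where the rows of $F$ are constant within clusters and $Z$ is left-spherical conditionally on $F$.

The block $F$ may have any distribution and any number of columns.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold, with clusters and errors as in Example 2.1. Then $\lambda\le L(\kappa)$, and*
$$1-\rho\;\le\;\mathcal M\;\le\;1+(m-1)\rho\,\pi_m\big(L(\kappa)\big).$$
*In particular, $\mathcal M\le1+\rho(L(\kappa)-1)$ for every $m$, and $\mathcal M\le1$ if $\kappa\le2$.*

*Sketch of Proof.* In the singular bases of $F$, each between-cluster row has at most one aggregate column, which no other row uses. Pair such a row with a within-cluster row, and average over rotations of these two rows of $Z$. Up to a common factor, the two averaged diagonal entries $\mathcal U,\mathcal V$ of $W$ satisfy
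$$r^2\,\mathcal U=\mathcal V+s(r-1)^2,\qquad \mathcal V\ge r-1,$$
for some $r\ge1$ and $s\in[1,\kappa]$. Hence $\mathcal U/\mathcal V\le(1+\kappa(r-1))/r^2\le L(\kappa)$. ∎

Averaging over rotations is the device used by Lee and Lee. For $\Sigma=I$, the theorem also follows from the concavity and symmetry of an expected log determinant, an argument familiar from Telatar (1999). The new content lies in the case $\kappa>1$.

### 3.2. Gaussian regressors with cluster effects

We now let every regressor vary both between and within clusters.

**Assumption 3.2.** The clusters have sizes $n_1,\dots,n_G$. Conditionally on random vectors $f_1,\dots,f_G$, the rows of $X$ are independent, and those in cluster $g$ have law $\mathcal N(f_g,S_g)$.

The joint law of the $f_g$ and the positive semidefinite matrices $S_g$ are arbitrary. The main step is a comparison between two rows.

**Lemma 3.2.** *Suppose that the first two rows of $X$ are independent with laws $\mathcal N(f,S)$ and $\mathcal N(0,S)$, the other rows are deterministic, and Assumption 2.1(ii) holds. Then*
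$$\mathbb EW_{11}\le\bar L(\kappa)\,\mathbb EW_{22}.$$

*Sketch of Proof.* We express $\mathbb E(W_{22}-W_{11})$ through the Laplace transform of the $2\times2$ Gram matrix. The weight $\Sigma$ enters as a derivative with respect to the inner product on $\mathbb R^p$. For $\kappa\le2$, the resulting integral is nonnegative because of monotonicity properties of its integrand. A linear change of features reduces $\kappa>2$ to this case, at a cost of $(\kappa+2)/4$. ∎

For a block diagonal $\Omega$ with blocks $\Omega_g$, define the average within-cluster correlation by
$$\rho_g:=\frac{\sum_{i\ne j}(\Omega_g)_{ij}}{(n_g-1)\operatorname{Tr}(\Omega_g)}\le1,$$
with $\rho_g=0$ if $n_g=1$.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.2 hold. Suppose that $\Omega$ is block diagonal over the clusters, with $\rho_g\ge0$ for all $g$. Then*
$$\mathcal M\le1+\max_g\,(n_g-1)\rho_g\,\pi_{n_g}\big(\bar L(\kappa)\big)\le\bar L(\kappa).$$
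*In particular, $V(\Omega)\le V(\operatorname{diag}\Omega)$ if $\kappa\le2$.*

Lemma 3.2 also applies beyond clusters, provided the errors are strongest in the directions where the regressors vary most.

**Corollary 3.4.** *Let Assumption 2.1 hold. Suppose that, for a fixed orthonormal basis $o_1,\dots,o_n$, the vectors $X^\top o_i$ are independent with laws $\mathcal N(0,S_i)$, where $S_1\succeq\dots\succeq S_n$. If $o_i^\top\Omega o_i$ is nonincreasing in $i$, then*
$$V(\Omega)\le\bar L(\kappa)\,\frac{\operatorname{Tr}(\Omega)}n\,V(I).$$

For instance, let $X=\Omega^{1/2}Z_1+Z_2$, where $Z_1$ and $Z_2$ are independent and each has i.i.d. centered Gaussian rows with its own covariance. The hypothesis then holds in the eigenbasis of $\Omega$. This covers AR(1) errors when each regressor mixes white noise with a component that has the same autoregressive parameter as the errors.

Full proofs of the results in this section are in the appendix.

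## 4. Lower Bounds on the Variance Components

In this section the clusters and errors are those of Example 2.1, with $G$, $m$ and $\rho>0$ fixed. All designs satisfy Assumption 2.1, and $\Sigma=\mathbb E[x_ix_i^\top]$ for every $i$.

### 4.1. Sharpness of the constant and the threshold

Write $\psi(t):=(1+\kappa t)/(1+t)^2$ and take $\Sigma=\operatorname{diag}(I_{p_1},\kappa I_{p_2})$.

**Proposition 4.1.** *Let $\kappa\ge1$.*

*(a) For all $p_1\ge n$ and $p_2\ge G$, some design satisfying Assumption 3.1 has $\lambda=\psi(m\kappa p_2/p_1)$.*

*(b) For every $t>0$, there are centered Gaussian designs satisfying both Assumptions 3.1 and 3.2, with $p\to\infty$, for which $\lambda\to\psi(t)$.*

*Proof.* (a) Let $Z$ be $\sqrt{p_1}$ times a uniformly distributed $n\times p_1$ matrix with orthonormal rows. Independently, let the $G$ cluster-level rows of $F$ be $\sqrt{\kappa p_2}$ times a uniformly distributed orthonormal system in $\mathbb R^{p_2}$. Each row of $X=[Z,F]$ has second moment $\Sigma$. With $t=m\kappa p_2/p_1$,
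$$K/p_1=I+tP,\qquad X\Sigma X^\top/p_1=I+\kappa tP.\tag{4}$$
Thus $p_1W=(I-P)+\psi(t)P$.

(b) Give $Z$ independent $\mathcal N(0,1)$ entries, and give the cluster-level rows of $F$ independent $\mathcal N(0,\kappa)$ entries. Let $p_1,p_2\to\infty$ with $m\kappa p_2/p_1\to t$. By the law of large numbers, (4) holds in the limit in probability. Moreover, $p_1W\preceq\kappa p_1(ZZ^\top)^{-1}$, and each diagonal entry of $(ZZ^\top)^{-1}$ has the law of $1/\chi^2_{p_1-n+1}$. So $p_1W$ is bounded in $L^2$ for large $p_1$, and its expectation converges. ∎

The supremum of $\psi$ over $t>0$ is $L(\kappa)$ and its infimum is zero. Both bounds in Theorem 3.1 are therefore optimal, and the constant in Theorem 3.3 cannot be smaller than $L(\kappa)$. Since $L(\kappa)>1$ for $\kappa>2$, the threshold is exact in both models.

In Theorem 3.1, equality can occur with $p$ proportional to $n$. For example, take $\kappa=4$, $p_1=8n$ and $p_2=G$ in part (a).

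### 4.2. Left-spherical designs with cluster effects

One might hope to replace the Gaussian law in Assumption 3.2 by any left-spherical law. The next result shows that nothing better than the trivial bound (2) would then hold.

**Proposition 4.2.** *For every $\delta>0$, there is a design $X=Z+F$ with $p=2n$ and $\Sigma=I$ such that the rows of $F$ are constant within clusters, $Z$ is left-spherical conditionally on $F$, and*
$$\mathcal M\ge1+(m-1)\rho-\delta .$$

*Proof.* Let $O$ and $Q$ be independent Haar matrices in $O(n)$ and $O(2n)$. For $c>1$ and $\eta>0$, set
$$Z=[O,\eta O]\,Q,\qquad F=[cP,0]\,Q.$$
All rows of $X$ have the same second moment, a multiple of $I$. Rescaling $X$ or $\Sigma$ does not change $\mathcal M$, so we may compute with $W=K^{-1}$, where
$$K=(O+cP)(O+cP)^\top+\eta^2I .$$

We first show that $\mathbb E\operatorname{Tr}(K^{-1})\to\infty$ as $\eta\to0$. Let $R_\phi$ be the rotation by $\phi$ in a plane spanned by one vector from the range of $P$ and one from its kernel. Then
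$$\det(R_0+cP)>0,\qquad \det(R_\pi+cP)=-(c-1)(1+c)^{G-1}<0.$$
For all $O$ in a neighborhood of $I$, the matrix $R_\phi O+cP$ is therefore singular at some $\phi_0\in(0,\pi)$. Its least singular value is at most $|\phi-\phi_0|$. Integrating over $\phi$ and using Haar invariance gives $\mathbb E\,s_{\min}(O+cP)^{-2}=\infty$. Monotone convergence proves the claim.

Next, let $a$ be a unit left singular vector of $O+cP$ with singular value at most $\zeta\in(0,1)$. Then $\|O^\top a+cPa\|\le\zeta$, so $\|Pa\|\ge(1-\zeta)/c$. Summing over these vectors gives
$$\operatorname{Tr}(PK^{-1})\ge\frac{(1-\zeta)^2}{c^2}\Big(\operatorname{Tr}(K^{-1})-\frac n{\zeta^2}\Big).$$
Take expectations and let $\eta\to0$, then $\zeta\to0$ and $c\downarrow1$. The ratio of traces in (3) tends to one. ∎

In this construction the expected variance is dominated by nearly singular designs, which may be rare.

## Appendix A. Proofs omitted in the main text

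We rescale $\Sigma$ so that $I\preceq\Sigma\preceq\kappa I$. Then $W\preceq\kappa K^{-1}$. Let $w_i$ be the $i$th column of $X^\dagger$, so that $W_{ii}=\|w_i\|_\Sigma^2$. For orthogonal $O$, replacing $X$ by $OX$ replaces $X^\dagger$ by $X^\dagger O^\top$ and $W$ by $OWO^\top$. We write $e=(\cos\phi,\sin\phi)^\top$ and $e_\perp=(-\sin\phi,\cos\phi)^\top$, and $\langle\cdot\rangle$ denotes the uniform average over $\phi$.

### Proof of Theorem 3.1

By (3), it suffices to prove $\lambda\le L(\kappa)$.

*Step 1: reductions.* We may assume that $Z$ has rank $n$. Indeed, append to $Z$ the columns $\eta O'$, where $O'$ is an independent Haar matrix, and extend $\Sigma$ by an identity block. Assumption 3.1 is preserved. The new $W$ is bounded by $\kappa K^{-1}$ and converges to the original one as $\eta\to0$, so dominated convergence applies.

Condition on $F$. Since $F=PF$, its singular value decomposition provides orthonormal bases with the following properties:

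- $P$ projects onto the first $G$ coordinates;
- the only nonzero entries of $F$ are diagonal entries $\sqrt{t_i}$ with $i\le G$.

This change preserves the law of $Z$ and the spectrum of $\Sigma$. It now suffices to show that
$$\mathbb EW_{ii}\le L(\kappa)\,\mathbb EW_{jj}\qquad\text{for all } i\le G<j.\tag{5}$$
If row $i$ of $F$ is zero, the two expectations agree by symmetry.

Otherwise, put $t=t_i$ and reorder the columns so that $X=[X_0,\sqrt t\,\mathbf e_i]$, where $\mathbf e_i$ is the $i$th coordinate vector. Changing the signs of row $i$ and of the last column preserves the law of $X$. Consequently, the entries of $\Sigma$ that couple the last column to the others contribute nothing to (5). We may therefore take $\Sigma=\operatorname{diag}(\Sigma_0,s)$, where $\Sigma_0\succeq I$ and $1\le s\le\kappa$.

*Step 2: a rank-one update.* Let $w_i^0,w_j^0$ be columns $i,j$ of $X_0^\dagger$. Let $N$ be $t$ times their Euclidean Gram matrix, and let $H$ be $t$ times their Gram matrix for the inner product $\Sigma_0$. Then $H\succeq N\succeq0$. Put $R=I_2+N$. The Sherman–Morrison formula for $K=X_0X_0^\top+t\,\mathbf e_i\mathbf e_i^\top$ gives
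$$w_i=\frac1{R_{11}}\Big(w_i^0,\ \frac{R_{11}-1}{\sqrt t}\Big),\qquad w_j=\Big(w_j^0-\frac{R_{12}}{R_{11}}w_i^0,\ \frac{R_{12}}{\sqrt t\,R_{11}}\Big).$$
The law of $X_0$ is invariant under rotations of rows $i$ and $j$. Hence $t\,\mathbb EW_{ii}=\mathbb E\,\mathcal U$ and $t\,\mathbb EW_{jj}=\mathbb E\,\mathcal V$, where
$$\mathcal U=\Big\langle\frac{e^\top He+s(\Delta-1)^2}{\Delta^2}\Big\rangle,\qquad \mathcal V=\Big\langle d^\top Hd+s\frac{(e^\top Re_\perp)^2}{\Delta^2}\Big\rangle .$$
Here $\Delta=e^\top Re$ and $d=e_\perp-(e^\top Re_\perp/\Delta)\,e$.

*Step 3: the averages.* Rotate coordinates so that $R=\operatorname{diag}(a,b)$. Put $r=\sqrt{ab}\ge1$ and $\mu=(a+b)/2\ge r$. Then
$$\Delta=a\cos^2\phi+b\sin^2\phi,\qquad d=\frac{(-b\sin\phi,\ a\cos\phi)^\top}\Delta,\qquad (e^\top Re_\perp)^2=(a-\Delta)(\Delta-b).$$
We have $\langle\Delta^{-1}\rangle=1/r$. Differentiating this identity in $a$ and $b$, and noting that odd terms average to zero, gives
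$$\Big\langle\frac{ee^\top}{\Delta^2}\Big\rangle=\frac{R^{-1}}{2r},\qquad\langle dd^\top\rangle=\frac{rR^{-1}}2,\qquad\langle\Delta^{-2}\rangle=\frac\mu{r^3}.$$
With $\xi=\frac12\operatorname{Tr}(HR^{-1})$, it follows that
$$\mathcal U=\frac\xi r+s\Big(1-\frac2r+\frac\mu{r^3}\Big),\qquad\mathcal V=r\xi+s\Big(\frac\mu r-1\Big).$$
Thus $r^2\mathcal U=\mathcal V+s(r-1)^2$.

Also, $\xi\ge\frac12\operatorname{Tr}(NR^{-1})=1-\mu/r^2$. Together with $s\ge1$ and $\mu\ge r$, this gives $\mathcal V\ge r-1$. Therefore
$$\mathcal U\le\frac{1+\kappa(r-1)}{r^2}\,\mathcal V\le L(\kappa)\,\mathcal V,$$
which proves (5). ∎

### Proof of Lemma 3.2

The vectors $w_1,w_2$ are the minimum norm solutions of $Xw=\mathbf e_1$ and $Xw=\mathbf e_2$. They lie in the orthogonal complement of the last $n-2$ rows, and they depend only on the projections of the first two rows onto that complement. Projection preserves the form of the two Gaussian laws, and the compression of $\Sigma$ still lies between $I$ and $\kappa I$. We may thus assume $n=2$.

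In Steps 1–4, suppose that $\Sigma=I+B$ with $0\preceq B\preceq I$.

*Step 1: the weight as a derivative.* For $\eta>0$ and $\tau$ near zero, define
$$\Gamma_\tau=X(I+\tau B)X^\top+\eta I_2,\qquad \mathcal E(\tau)=\mathbb E\big[(\Gamma_\tau^{-1})_{22}-(\Gamma_\tau^{-1})_{11}\big].$$
Then $\mathcal E(0)-\mathcal E'(0)=\mathbb E[W^\eta_{22}-W^\eta_{11}]$, where
$$W^\eta=\Gamma_0^{-1}(\Gamma_0+XBX^\top)\Gamma_0^{-1}\preceq2K^{-1}.$$
Since $W^\eta\to W$ as $\eta\to0$, it suffices by dominated convergence to prove
$$\mathcal E'(0)\le\mathcal E(0).\tag{6}$$

*Step 2: an integral representation.* The multivariate gamma integral (Muirhead, 1982, Theorem 2.1.11) states that, for a positive definite $2\times2$ matrix $\Gamma$,
$$\frac1{\det\Gamma}=\frac1\pi\int_{\Theta\succ0}\exp(-\operatorname{Tr}\Theta\Gamma)\,(\det\Theta)^{-1/2}\,d\Theta .$$
Let $J=\operatorname{diag}(1,-1)$ and $\mathcal L(\Theta)=\mathbb E\exp(-\operatorname{Tr}\Theta\Gamma_\tau)$. Because $(\Gamma^{-1})_{22}-(\Gamma^{-1})_{11}=\operatorname{Tr}(J\Gamma)/\det\Gamma$,
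$$\mathcal E(\tau)=-\frac1\pi\int_{\Theta\succ0}\partial_J\mathcal L(\Theta)\,(\det\Theta)^{-1/2}\,d\Theta ,$$
where $\partial_J$ is the derivative in the direction $J$. Since $\Gamma_\tau\succeq\eta I$, the function $\mathcal L$ and its derivatives decay exponentially. This justifies the interchanges and integrations by parts used here and below.

Write $\Theta=\alpha ee^\top+\theta e_\perp e_\perp^\top$, with $0<\theta<\alpha$ and $0\le\phi<\pi$. Then
$$d\Theta=(\alpha-\theta)\,d\alpha\,d\theta\,d\phi,\qquad\partial_J=\cos2\phi\,(\partial_\alpha-\partial_\theta)-\frac{\sin2\phi}{\alpha-\theta}\,\partial_\phi .$$
Put $\chi(\alpha,\theta)=\langle-\cos2\phi\,\mathcal L\rangle$ and $q=(\alpha-\theta)\chi$. We integrate by parts successively in $\phi$, $\alpha$ and $\theta$, using $q=0$ at $\theta=\alpha$:
$$\begin{aligned}\mathcal E(\tau)&=\iint_{\theta<\alpha}(\alpha\theta)^{-1/2}(\partial_\alpha-\partial_\theta)q\\&=\iint_{\theta<\alpha}\alpha^{-3/2}\theta^{-1/2}\big(\tfrac12q-\alpha\,\partial_\theta q\big)\\&=-\iint_{\theta<\alpha}\alpha^{-3/2}\theta^{-1/2}\,\partial_\theta\big[(\alpha-\theta)q\big].\end{aligned}$$
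For a function $g$ of $\theta$, define the linear functional
$$\mathcal T[g]:=\int_0^\infty\theta^{-3/2}\big(g(0)-g(\theta)\big)\,d\theta .$$
It is nonnegative on nonincreasing functions. One more integration by parts gives
$$\mathcal E(\tau)=\tfrac12\int_0^\infty\alpha^{-3/2}\,\mathcal T\big[(\alpha-\theta)_+^2\,\chi\big]\,d\alpha .$$

The vectors $X^\top e$ and $X^\top e_\perp$ are independent Gaussians with covariance $S$ and means $f\cos\phi$ and $-f\sin\phi$. Completing the square yields
$$\mathcal L=D(\alpha)D(\theta)\exp\big(-h(\alpha)\cos^2\phi-h(\theta)\sin^2\phi\big),$$
where
$$D(\theta)=\exp(-\eta\theta)\det\big(I+2\theta(I+\tau B)S\big)^{-1/2},\qquad h(\theta)=\theta f^\top\big((I+\tau B)^{-1}+2\theta S\big)^{-1}f .$$
The function $D$ is positive and decreasing. The function $h$ is nondecreasing, with $h(0)=0$. Set
$$z=\sin^2\phi,\qquad E(z)=x(1-z)+yz,\qquad \mathcal I(x,y)=\big\langle(2z-1)\exp(-E(z))\big\rangle .$$
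We arrive at
$$\mathcal E(\tau)=\frac12\int_0^\infty\alpha^{-3/2}D(\alpha)\,\mathcal T\Big[(\alpha-\theta)_+^2\,D(\theta)\,\mathcal I\big(h(\alpha),h(\theta)\big)\Big]\,d\alpha .\tag{7}$$

Since $z$ and $1-z$ have the same law,
$$\langle(2z-1)\Psi(z)\rangle\ge0\quad\text{whenever }\Psi(z)\ge\Psi(1-z)\text{ for all }z\ge\tfrac12.\tag{8}$$
For $0\le y\le x$, the function $E$ is nonincreasing in $z$. On this range, (8) gives
$$\mathcal I\ge0,\qquad\mathcal I_y\le0,\qquad\mathcal I_{yy}\ge0,\tag{9}$$
where subscripts denote partial derivatives.

The derivative $\mathcal E'(0)$ is the sum of a contribution from $D$ and a contribution from $h$. We treat them in turn. A dot denotes $\partial_\tau$ at $\tau=0$.

*Step 3: the contribution from $D$ is nonpositive.* In an eigenbasis of $S$, with eigenvalues $s_l$,
$$\frac{\dot D(\theta)}{D(\theta)}=-\sum_lB_{ll}\frac{\theta s_l}{1+2\theta s_l}.$$
The contribution is therefore obtained by applying $\sum_lB_{ll}s_l\,\partial_{s_l}$ to (7) at $\tau=0$, with the function $h$ held fixed. Since $B_{ll}s_l\ge0$, it suffices to show that this expression is nonincreasing in each $s=s_l$.

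Fix $\alpha$. Up to a positive factor free of $s$, the integrand is
$$(1+2s\alpha)^{-1/2}\,\mathcal T\big[(1+2s\theta)^{-1/2}g_0(\theta)\big].$$
Here $g_0$ is free of $s$ and vanishes for $\theta\ge\alpha$. By (9), it is nonnegative and nonincreasing. It is thus a nonnegative mixture of indicators $\mathbf 1\{\theta<b\}$ with $0<b\le\alpha$.

An antiderivative of $\theta^{-3/2}(1+2s\theta)^{-1/2}$ is $-2\sqrt{(1+2s\theta)/\theta}$. It follows that
$$(1+2s\alpha)^{-1/2}\,\mathcal T\big[(1+2s\theta)^{-1/2}\mathbf 1\{\theta<b\}\big]=\frac2{\sqrt b}\sqrt{\frac{1+2sb}{1+2s\alpha}} .$$
This is nonincreasing in $s$ because $b\le\alpha$.

*Step 4: the contribution from $h$ is at most $\mathcal E(0)$.* With $R_\theta=(I+2\theta S)^{-1}$, we have $\dot h(\theta)=\theta f^\top R_\theta BR_\theta f$. Since $0\preceq R_\theta BR_\theta\preceq R_\theta^2\preceq R_\theta$,
$$0\le\dot h\le h .$$
Fix $\alpha$, and write $x=h(\alpha)$, $y=h(\theta)$ and $g_1(\theta)=(\alpha-\theta)_+^2D(\theta)$. By (7), it suffices to prove
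$$\mathcal T\Big[g_1\big(\mathcal I-\dot h(\alpha)\mathcal I_x-\dot h(\theta)\mathcal I_y\big)\Big]\ge0.\tag{10}$$

Replace $\dot h(\theta)$ by $y$. This leaves the argument of $\mathcal T$ unchanged at $\theta=0$. By (9), it can only increase the argument elsewhere, so it can only decrease the left side of (10). The resulting expression is affine in $\dot h(\alpha)\in[0,x]$, so we need only check the two endpoints. It is thus enough that
$$N_0=\mathcal I-y\mathcal I_y\qquad\text{and}\qquad N_1=\mathcal I-x\mathcal I_x-y\mathcal I_y$$
be nonnegative and nonincreasing in $y\in[0,x]$. For then $g_1N_0$ and $g_1N_1$ are nonincreasing in $\theta$.

For $N_0$, both properties follow from (9), since $\partial_yN_0=-y\mathcal I_{yy}$. For $N_1$, we have
$$N_1=\big\langle(2z-1)(1+E)\exp(-E)\big\rangle,\qquad\partial_yN_1=-\big\langle(2z-1)\,zE\exp(-E)\big\rangle .$$
The first quantity is nonnegative by (8), because $(1+E)\exp(-E)$ decreases in $E\ge0$. For the second, note that $zE(z)=xz(1-z)+yz^2$. When $z\ge\frac12$, both $zE(z)$ and $\exp(-E(z))$ are at least their values at $1-z$. Hence (8) gives $\partial_yN_1\le0$.

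This proves (10). With Step 3 it proves (6), and therefore the lemma for $\kappa\le2$.

*Step 5: the case $\kappa>2$.* We compare $W$ with a rational function of a compression, in the manner of the classical proof of Kantorovich's inequality. Put
$$k=\frac\kappa2,\qquad B=\frac{\Sigma-I}{\kappa-1},\qquad H=I-B+\frac Bk,\qquad A=I-B+\frac{2B}k .$$
Then $I/k\preceq H\preceq A\preceq2H$. The case already proved applies to the design $XH^{1/2}$ with weight $H^{-1/2}AH^{-1/2}$. It gives $\mathbb E\tilde W_{11}\le\mathbb E\tilde W_{22}$ for
$$\tilde W=(XHX^\top)^{-1}XAX^\top(XHX^\top)^{-1}.$$

Let $C=K^{-1/2}XBX^\top K^{-1/2}$, so that $0\preceq C\preceq I$. Then
$$K^{1/2}WK^{1/2}=I-C+2kC,\qquad K^{1/2}\tilde WK^{1/2}=\Big(I-C+\frac{2C}k\Big)\Big(I-C+\frac Ck\Big)^{-2}.$$
At an eigenvalue $1$ of $C$, the two expressions agree. At an eigenvalue $u/(1+u)$ with $u\ge0$, their ratio is
$$Q(u)=\frac{(1+2ku)(k+u)^2}{\Lambda(u)},\qquad\Lambda(u)=k(k+2u)(1+u)^2 .$$
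Expanding gives
$$\begin{aligned}\Lambda\cdot(Q-1)&=(k-1)\big[2k^2u+(3k-1)u^2\big]\ge0,\\\Lambda\cdot\Big(\frac{k+1}2-Q\Big)&=\frac{k-1}2\big[k^2(1-u)^2+2ku(1-u+u^2)+2u^2\big]\ge0.\end{aligned}$$
Hence $\tilde W\preceq W\preceq\frac{\kappa+2}4\tilde W$, and
$$\mathbb EW_{11}\le\tfrac{\kappa+2}4\,\mathbb E\tilde W_{11}\le\tfrac{\kappa+2}4\,\mathbb E\tilde W_{22}\le\tfrac{\kappa+2}4\,\mathbb EW_{22}.\qquad∎$$

### Proof of Theorem 3.3

Fix a cluster $g$ with $n_g\ge2$. Its rows are exchangeable, so its diagonal block of $\mathbb EW$ has the form
$$d_g\big[(1-c_g)I+c_g\mathbf 1\mathbf 1^\top\big],\qquad d_g>0.$$
Let $\lambda_g$ be the ratio of the eigenvalue on $\mathbf 1$ to the eigenvalue on $\mathbf 1^\perp$. Then $c_g=\pi_{n_g}(\lambda_g)$.

Transform the rows of this cluster by an orthogonal matrix whose first row is $\mathbf 1^\top/\sqrt{n_g}$. Given the cluster means, the new rows are independent. The first has law $\mathcal N(\sqrt{n_g}f_g,S_g)$ and the second has law $\mathcal N(0,S_g)$. Condition also on all other rows of the design. Assumption 2.1(ii) holds for almost every such conditional law. Applying Lemma 3.2 and taking expectations gives $\lambda_g\le\bar L(\kappa)$.

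Cluster $g$ contributes $d_g\operatorname{Tr}(\Omega_g)$ to $V(\operatorname{diag}\Omega)$, and it contributes
$$d_g\operatorname{Tr}(\Omega_g)\big[1+(n_g-1)\rho_gc_g\big]$$
to $V(\Omega)$. Singletons contribute equally to both. Since $\rho_g\ge0$ and $\pi_{n_g}$ is increasing, summing over $g$ proves the first inequality. The second follows from $\rho_g\le1$ and $(n_g-1)\pi_{n_g}(\bar L)\le\bar L-1$. ∎

### Proof of Corollary 3.4

Work in the basis $(o_i)$. Changing the sign of one row preserves the law of $X$, so $\mathbb EW=\operatorname{diag}(a_1,\dots,a_n)$.

For $i<j$, write row $i$ as the sum of independent vectors with laws $\mathcal N(0,S_j)$ and $\mathcal N(0,S_i-S_j)$. Condition on the second vector and on the rows other than $i$ and $j$. Lemma 3.2 then gives $a_i\le\bar L(\kappa)a_j$.

The sequence $\bar a_j=\max_{i\le j}a_i$ is nondecreasing and satisfies $a_j\le\bar a_j\le\bar L(\kappa)a_j$. By Chebyshev's sum inequality,
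$$V(\Omega)\le\sum_j\Omega_{jj}\bar a_j\le\frac{\operatorname{Tr}(\Omega)}n\sum_j\bar a_j\le\bar L(\kappa)\frac{\operatorname{Tr}(\Omega)}nV(I).\qquad∎$$
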